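# Necessary and sufficient conditions for beta-distributed belief net responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooper (2008) showed that, with a BDe prior and complete data, equivalent network structures assign the same distribution to a query, so that a query which becomes a parameter under an equivalent structure is beta distributed. We replace these sufficient conditions by necessary and sufficient ones. For an arbitrary structure and an arbitrary Dirichlet prior, a query is beta distributed for every sample if and only if its relevant variables form a chain and the prior satisfies explicit balance equations along that chain. Otherwise the probability of an exact beta posterior tends to zero under every positive sampling distribution. Without a chain, the query is not even a finite mixture of beta distributions for almost all BDe weights. We also determine which pairs of structures assign the same distribution to a given query.

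**Keywords:** Bayesian network, BDe prior, beta distribution, Dirichlet distribution, finite mixture, query response.

## 1 Introduction

A Bayesian network answers a question about its variables by combining entries of its conditional probability tables. When the tables are learned from data, the answer, called a query response or query, has a posterior distribution. For example, let $A$, $B$ and $C$ record an exposure, a disease and a test result, with structure $\{A\to B\to C\}$. Two queries of interest are

$$P\{B=b\mid C=c\}=\frac{\sum_a\theta_a\theta_{b|a}\theta_{c|b}}{\sum_{a,b'}\theta_a\theta_{b'|a}\theta_{c|b'}},\qquad P\{C=c\mid A=a\}=\sum_b\theta_{b|a}\theta_{c|b}. \tag{1}$$

The first looks more complicated, yet under a BDe prior it has a beta distribution whatever the data. We shall see that no Dirichlet prior keeps the second in the beta family, although it does have a beta distribution at certain special weights.

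Kleiter (1996) proposed conditions under which a query is beta distributed or is a finite mixture of beta distributions. Hooper (2008) argued against two of these claims and generalized a third. His Theorem 1 states that, given complete data and common BDe weights, the distribution of a query is unchanged when the structure is replaced by an equivalent one. This accounts for the first query in (1), which is a parameter of $\{A\leftarrow B\leftarrow C\}$. It leaves open whether other queries are beta distributed, how much of the BDe assumption is needed, and whether equivalence is needed. Related work by Van Allen et al. (2008) and Hooper et al. (2009) concerns approximations to the query distribution.

We answer the three questions for all structures and queries. The main result, Theorem 1, characterizes the pairs of structure and Dirichlet prior for which a query is beta distributed for every sample. It yields the converse of Hooper's beta criterion. Theorem 2 replaces equivalence by a weaker condition that is also necessary, and Theorem 3 rules out finite mixtures for almost all weights. Section 2 fixes notation, Sections 3 and 4 treat Theorems 1 and 2, and Section 5 discusses mixtures and exceptional weights. The analytic proofs are in the Appendix.

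## 2 Notation and assumptions

Let $\mathcal A$ be a directed acyclic graph (DAG) on a finite set $\mathcal V$ of variables. Each variable $C$ has a finite domain $\mathcal D_C$ with at least two values, a parent set $\mathrm{pa}(C)$, and a family $\mathrm{fa}(C)=\mathrm{pa}(C)\cup\{C\}$. The restriction of a configuration $x$ to $T\subseteq\mathcal V$ is $x_T$. Two configurations *agree* if they coincide on their common variables. The table of $C$ has a row for each configuration $f$ of $\mathrm{pa}(C)$ and a parameter $\theta_{c|f}$ in each cell $cf$. The vector of all parameters is $\Theta$.

Fix disjoint sets $H\neq\emptyset$ and $E$ and consider the query
$$q=q_{h|e}(\Theta)=P(H=h\mid E=e,\Theta).$$
Variables outside $H\cup E$ are called *auxiliary*. As in Hooper (2008), the evidence $e$ is not counted as part of the data.

**Dirichlet prior.** All rows of all tables are independent and Dirichlet distributed, with positive weights $\alpha^0_{c|f}$. A dot in place of an index denotes summation.

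**Complete data.** The posterior weights are $\alpha_{c|f}=\alpha^0_{c|f}+n_{cf}$, where $n_{cf}$ counts the observations that agree with $cf$. By *random sampling* we mean that the $n$ observations are drawn independently from a fixed distribution $\pi$ with $\pi_x>0$ for every $x$. This distribution may or may not factorize according to $\mathcal A$.

**BDe constraints.** These are assumed only where stated. Let $\Omega$ be the set of positive vectors $\alpha=\langle\alpha_x\rangle$ indexed by configurations of $\mathcal V$. For any vector so indexed, the *marginal* $\alpha(x_T)$ is the sum of the entries that agree with $x_T$. The constraints require $\alpha_{c|f}=\alpha(cf)$ for some $\alpha\in\Omega$ (Heckerman, Geiger and Chickering, 1995).

**Relevant variables.** Delete every variable that is neither in $H\cup E$ nor an ancestor of it. Form the moral graph of the remainder by joining any two variables that share a family. Let $W$ consist of $H$ and all variables connected to $H$ in this graph by a path avoiding $E$. An undeleted variable is *relevant* if its family meets $W$, in which case its family lies in $W\cup E$. The other tables sum out or cancel, so

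$$q_{h|e}=\frac{F_h}{\sum_{h'}F_{h'}},\qquad F_h=\sum_x\ \prod_{C\text{ relevant}}\theta_{x_C|x_{\mathrm{pa}(C)}}, \tag{2}$$

where $x$ runs over the configurations of $W\cup E$ that agree with $he$. A relevant auxiliary variable has a relevant child. Hence the last relevant variable in any topological order belongs to $H\cup E$.

**Plug-in values.** For $\alpha\in\Omega$ put $\hat\theta_{c|f}=\alpha(cf)/\alpha(f)$, and let $\hat q(\alpha)$ and $\hat F_h(\alpha)$ be the resulting values of $q$ and $F_h$. Every positive $\Theta$ arises in this way, on taking $\alpha$ to be its joint distribution.

Identities for $\hat q$ can be specialized to binary variables. Label one value of each variable 0, so that $h$ and $e$ consist of zeros, and let $x^*$ be obtained from $x$ by changing nonzero values to 1. Given weights $\beta$ on $\{0,1\}^{\mathcal V}$, share each $\beta_{x^*}$ equally among the corresponding $x$. The resulting $\alpha$ is linear in $\beta$. Each $\hat\theta_{c|f}(\alpha)$ equals $\hat\theta_{c^*|f^*}(\beta)$, divided by $|\mathcal D_C|-1$ if $c\ne0$. Thus $\hat q_{h|e}(\alpha)=\hat q_{0|0}(\beta)$ for every DAG.

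**Imsets.** Let $\delta_T$ be the function on subsets of $\mathcal V$ that is 1 at $T$ and 0 elsewhere, and put

$$u_{\mathcal A}=\sum_{C}\left(\delta_{\mathrm{fa}(C)}-\delta_{\mathrm{pa}(C)}\right). \tag{3}$$

Up to sign and a fixed term this is the standard imset of Studený (2005). Two DAGs on $\mathcal V$ are equivalent if and only if their imsets are equal (Studený, 2005, Section 7.2).

## 3 Queries with exact beta distributions

We say that the relevant variables form a *chain* if they can be listed as $C_1,\dots,C_m$ so that

$$\{C_{i-1}\}\cup\big(\mathrm{fa}(C_{i-1})\cap(H\cup E)\big)\ \subseteq\ \mathrm{pa}(C_i)\ \subseteq\ \mathrm{fa}(C_{i-1}),\qquad i=2,\dots,m. \tag{4}$$

Such a list is the only topological order of the relevant variables, so (4) can be checked in one pass. In a chain, $\mathrm{pa}(C_1)\subseteq E$ and $C_1\in W$. Only auxiliary variables are dropped in passing from $\mathrm{fa}(C_{i-1})$ to $\mathrm{pa}(C_i)$, and a dropped variable never returns. In particular $H\subseteq\mathrm{fa}(C_m)$. Let $r$ be the last index with $C_r\in E$, and put $r=1$ if there is none.

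For an array $v_i$ indexed by the cells of the table of $C_i$, let $v_i[e]$ and $v_i[he]$ be its sums over the cells that agree with $e$ and with $he$. For a row $f$ of $C_{i+1}$, let $\bar v_i(f)$ be its sum over the cells that agree with $f$. Summing out each auxiliary variable when it is dropped turns (2) into

$$v_1(cf)=\theta_{c|f},\qquad v_i(cf)=\theta_{c|f}\,\bar v_{i-1}(f),\qquad q=\frac{v_m[he]}{v_m[e]}=\frac{v_m[he]}{v_r[e]}. \tag{5}$$

Only one row of $v_1$ is used, and it may be rescaled without changing $q$.

Write $\alpha_i$ for the array of Dirichlet weights of $C_i$. For $i\ge2$, call row $f$ of $C_i$ *active* if it agrees with $e$ and, when $i>r$, also with $h$. The weights are *balanced* if

$$\Delta_i(f):=\bar\alpha_{i-1}(f)-\sum_c\alpha_i(cf)=0\quad\text{for every active row.} \tag{6}$$

A sample adds the same count to both terms, so $\Delta_i(f)$ depends only on the prior. BDe constraints imply balance. Equations (6) are a row-by-row relative of the natural child constraints of Kleiter (1996).

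Five lemmas are needed, of which the first two are known. Write $\mathrm{Gam}(\mu)$ for the gamma distribution with shape $\mu$ and unit scale.

**Lemma 1** (see Johnson and Kotz, 1972). A sum of independent $\mathrm{Gam}(\mu_j)$ variables is $\mathrm{Gam}(\mu_\cdot)$, and their proportions are $\mathrm{Dir}(\mu_1,\dots,\mu_k)$. The product of a $\mathrm{Gam}(\mu_\cdot)$ variable and an independent $\mathrm{Dir}(\mu_1,\dots,\mu_k)$ vector has independent $\mathrm{Gam}(\mu_j)$ components.

**Lemma 2** (compare Geiger, Verma and Pearl, 1990). The function $q_{h|e}$ depends on the table of every relevant variable.

**Proof.** Suppose it does not depend on the table of a relevant $C$. By relabeling values, the same holds for all $h$ and $e$. Add a binary root $I$ whose only child is $C$. Then $H$ and $I$ are independent given $E$ for all positive parameters of the enlarged network. But the ancestral moral graph has a path from $I$ through $\mathrm{fa}(C)\cap W$ to $H$ that avoids $E$, so $E$ does not d-separate $I$ from $H$ (Lauritzen et al., 1990). This contradicts the theorem of Meek (1995) that, for almost all parameters of a discrete network, every conditional independence is a d-separation. ∎

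The next two lemmas are proved in the Appendix.

**Lemma 3.** For each network and query there is a finite set $\mathcal L$ of nonzero linear forms in the Dirichlet weights, with nonnegative coefficients, such that the following hold for all positive weights.

(i) If $q\sim\mathrm{Beta}(\mu,\nu)$, then $\mu$ and $\nu$ are values of forms in $\mathcal L$.

(ii) If $q$ is a finite mixture of beta distributions, then each shape parameter of each component differs by a rational number from the value of a form in $\mathcal L$.

Fix a Dirichlet prior. For $\epsilon>0$ and a probability vector $y\in\Omega$, let $M(\epsilon,y)$ and $\bar\Theta$ be the means of $q$ and $\Theta$ under the weights $\alpha^0_{c|f}+y(cf)/\epsilon$. The posterior mean of $q$ is $M(1/n,y_n)$, where $y_n$ is the vector of sample proportions. Call a function $D(\epsilon,y)$ *regular* if there are analytic functions $D_0,D_1,\dots$ on the open simplex such that, for every $K$,
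$$D(\epsilon,y)=\sum_{k<K}\epsilon^kD_k(y)+O(\epsilon^K)\quad\text{as }\epsilon\to0,\text{ locally uniformly in }y.$$

**Lemma 4.** (i) $M$ is regular with $M_0=\hat q$. Moreover $M=q(\bar\Theta)+\epsilon\,\eta(y)+o(\epsilon)$, where $\eta$ does not depend on the prior.

(ii) If $D$ is regular and some $D_k$ is not identically zero, then $P\{D(1/n,y_n)=0\}\to0$ under random sampling.

The last lemma links these analytic facts to the graph. We use repeatedly the fact that a nonconstant ratio of two affine functions determines both of them up to a common constant factor.

**Lemma 5.** Suppose $\hat q=\ell_1/(\ell_1+\ell_2)$ on $\Omega$, where $\ell_1$ and $\ell_2$ are nonzero linear forms with nonnegative coefficients. Then the relevant variables form a chain.

**Proof.** We may assume that all variables are binary. Put $\ell=\ell_1+\ell_2$. If $\alpha$ is a product distribution giving probability $p_C$ to $h_C$, then $\hat q=\prod_{C\in H}p_C$, so $\hat q$ is not constant. An invertible linear substitution that preserves $\hat q$ therefore multiplies $\ell_1$ and $\ell$ by a common constant.

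*Step 1: for some $S\subseteq E$,*
$$\hat q_{h|e}=\alpha(he_S)/\alpha(e_S)\quad\text{for all }h. \tag{7}$$
For $T\subseteq E$, let block $T$ consist of the marginals $\alpha(ze_T)$, where $z$ runs over configurations of $\mathcal V\setminus E$. By inclusion and exclusion, the blocks together form a linear coordinate system. If $x$ agrees with $e$, then $\alpha(x_U)$ is a linear form in block $U\cap E$. Doubling one block thus multiplies all products in (2) by the same constant and preserves $\hat q$.

Choose a block $S$ on which $\ell_1$ depends. Doubling it must double $\ell_1$ and $\ell$, so both depend on this block alone. Exchanging the two values of an auxiliary variable also preserves $\hat q$. Here the common constant is 1, as evaluation at uniform weights shows. Hence $\ell_1$ and $\ell$ are linear combinations of the marginals $\alpha(h'e_S)$.

At a product distribution, $\ell_1/\alpha(e_S)$ and $\ell/\alpha(e_S)$ are polynomials of degree at most one in each $p_C$. The first is the second times $\prod_{C\in H}p_C$, so the second is constant. Setting the $p_C$ to 0 or 1 now identifies all coefficients and gives (7) for the given $h$. Relabeling gives it for all $h$.

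*Step 2: (7) implies (4), with $\mathrm{fa}(C_m)\cap(H\cup E)=H\cup S$.* We use induction on the number $m$ of relevant variables. Let $C$ be the last of them in a topological order, $c$ its value in $he$, and $P=\mathrm{pa}(C)$. For configurations $x$ of $\mathcal V\setminus\{C\}$, take $\beta_x=\alpha(x)$ and $t_x=\alpha_{xc}$ as coordinates. No other relevant family contains $C$, so the other relevant tables depend on $\beta$ alone, while $t$ can give the table of $C$ any positive value. By Lemma 2, $\hat q$ depends on $t$. Thus $C\in H\cup S$.

For fixed $\beta$, the right side of (7) is now a nonconstant ratio of affine functions of $t$. So is (2), with numerator
$$\hat F_h=\sum_x t_x\,g_h(x_P)/\beta(x_P).$$
Here $g_h(f)$ is the sum, over configurations of $W\cup E$ agreeing with both $he$ and $f$, of the product of the other relevant tables. It is positive if $f$ agrees with $he$ and zero otherwise. It follows that $\hat F_h=\lambda(\beta)\,\alpha(he_S)$. The factor $\lambda>0$ is free of $h$ because the denominators are. Comparing coefficients of $t_x$ gives

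$$g_h(x_P)=\lambda(\beta)\,\beta(x_P)\,I(x\text{ agrees with }he_S). \tag{8}$$

The two sides vanish for the same $x$, so $\mathrm{fa}(C)\cap(H\cup E)=H\cup S$.

If $C\in H$, then $C$ has no child in the ancestral graph, since a child would be a later relevant variable. Put $H'=P\setminus E$ and $E'=E\setminus\{C\}$. If $H'$ is empty, then $W=H=\{C\}$ and $m=1$, as required.

Otherwise delete $C$ and consider the query of $H'$ given $E'$. We have $H\setminus\{C\}\subseteq H'\subseteq W$ and $P\subseteq H'\cup E'$, so the ancestral graph loses only $C$. Its moral graph loses $C$ and possibly some edges within $P$. A path from $W\setminus\{C\}$ to $H$ avoiding $E$ meets $H'$ before it can use $C$ or such an edge. The new query therefore has $W'=W\setminus\{C\}$, and its relevant variables are the other $m-1$, with unchanged families.

By (8), its numerators are $\lambda(\beta)\beta(h'e_{P\cap E})$, so it satisfies (7) with $S'=P\cap E$. By induction its relevant variables form a chain $C_1,\dots,C_{m-1}$ with $\mathrm{fa}(C_{m-1})\cap(H'\cup E')=P$, and $C_{m-1}\in H'\cup E'$. Since $(H\cup E)\setminus\{C\}\subseteq H'\cup E'$, appending $C_m=C$ gives (4). ∎

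**Theorem 1.** Consider any DAG, any query and any Dirichlet prior, with complete data.

(i) If the relevant variables form a chain and the prior is balanced, then for every sample
$$q_{h|e}\sim\mathrm{Beta}\big(\alpha_m[he],\ \alpha_r[e]-\alpha_m[he]\big).$$

(ii) In every other case, the probability under random sampling that $q_{h|e}$ has a beta posterior distribution tends to zero as $n\to\infty$.

**Proof.** (i) In (5), multiply the row of $v_1$ that agrees with $e$ by an independent $\mathrm{Gam}(\alpha_1[e])$ variable. By Lemma 1, its entries become independent gamma variables whose shapes are their Dirichlet weights.

Suppose the same is true of the entries of $v_{i-1}$ that agree with $e$, where $i\le r$. By (6), the sums $\bar v_{i-1}(f)$ for active $f$ are independent $\mathrm{Gam}(\alpha_{\cdot|f})$ variables. They are independent of the table of $C_i$, so Lemma 1 passes the property to $v_i$. Thus $v_r[e]$ is a sum of independent gamma variables of total shape $\alpha_r[e]$.

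From stage $r$ on, set aside the entries that disagree with $h$ and continue with the others. Only active rows are used. Each step merges and splits gamma variables, preserving independence, the total value and the total shape. At the end $v_r[e]$ is the sum of $v_m[he]\sim\mathrm{Gam}(\alpha_m[he])$ and independent gamma variables that were set aside. This proves (i).

(ii) By Lemma 3, a beta posterior requires $D(1/n,y_n)=0$ for one of the finitely many regular functions
$$D(\epsilon,y)=M(\epsilon,y)-\frac{\ell_1(y)+\epsilon\,\ell_1(\alpha^0)}{(\ell_1+\ell_2)(y)+\epsilon\,(\ell_1+\ell_2)(\alpha^0)},\qquad \ell_1,\ell_2\in\mathcal L,$$
where $\ell_j(y)$ means the value at the weights $y(cf)$. By Lemma 4, it suffices to show that $D_0\equiv D_1\equiv0$ forces a chain and a balanced prior.

If $D_0\equiv0$, then $\hat q=\ell_1/(\ell_1+\ell_2)$ on the open simplex, and on $\Omega$ by homogeneity. Lemma 5 gives a chain. Put $S=\mathrm{fa}(C_m)\cap E$. At plug-in values the arrays in (5) are proportional to the marginals of $\alpha$, so $\hat q=\alpha(he_S)/\alpha(e_S)$. Hence $\ell_1(y)$ and $(\ell_1+\ell_2)(y)$ equal $y(he_S)$ and $y(e_S)$ up to a common factor. For a BDe prior, part (i) gives $M=q(\bar\Theta)$ exactly. The function $\eta$ of Lemma 4 is therefore zero, and $M=q(\bar\Theta)+o(\epsilon)$ for every Dirichlet prior.

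Now evaluate (5) at $\bar\theta_{c|f}=(y(cf)+\epsilon\alpha^0_{c|f})/(y(f)+\epsilon\alpha^0_{\cdot|f})$, rescaling $v_1$ to clear its denominator. Write $\theta_{c|f}=y(cf)/y(f)$. Induction gives, on cells that agree with $e$,
$$v_i(cf)=y(cf)+\epsilon\,\alpha^0_{c|f}+\epsilon\,\rho_i(cf)+O(\epsilon^2),$$
where $\sigma_1=0$ and
$$\rho_i(cf)=\theta_{c|f}\,\sigma_i(f),\qquad \sigma_i(f)=\Delta_i(f)+\bar\rho_{i-1}(f)\quad(i\ge2). \tag{9}$$
The equation $D_1\equiv0$ thus says that, for some constants $\kappa_1$ and $\kappa_2$,
$$\rho_m[he]+\kappa_1=q(\Theta)\,\big(\rho_m[e]+\kappa_2\big)\quad\text{for all positive }\Theta .$$
The $\rho_i$ are polynomials in $\Theta$ that do not involve the table of $C_1$. By Lemma 2, $q$ does involve that table. Hence $\rho_m[e]+\kappa_2$ is the zero polynomial, and both $\rho_m[e]$ and $\rho_m[he]$ are constant.

It remains to work backwards through (9). Since $\sigma_i$ involves only earlier tables, we have the following rule.

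(∗) If, for a fixed $c$, the sum of $\theta_{c|f}\sigma_i(f)$ over a set of rows is constant, then $\sigma_i(f)\equiv0$ for each of those rows.

Suppose $\sigma_i(f)\equiv0$ with $i\ge2$. Then $\bar\rho_{i-1}(f)=-\Delta_i(f)$ is constant. By (4), $f$ fixes the value of $C_{i-1}$. So (∗) gives $\sigma_{i-1}(f')\equiv0$ for all rows $f'$ that agree with $f$, and consequently $\Delta_i(f)=0$.

Since $C_m\in H\cup E$, rule (∗) applies to $\rho_m[he]$. Descending from $i=m$, we obtain $\Delta_i(f)=0$ for all $i\ge2$ and all $f$ that agree with $he$. If $r>1$, then (9) shows that $\rho_m[e]-\rho_r[e]$ is constant, because the rows of later tables are summed in full. As $C_r\in E$, rule (∗) applies to $\rho_r[e]$. Descending from $i=r$, we obtain $\Delta_i(f)=0$ for $2\le i\le r$ and all $f$ that agree with $e$. This covers all active rows. ∎

The converse of Hooper's beta criterion follows. When $H$ is a single variable, condition (c) below says that $q_{h|e}$ is the parameter $\theta_{h|e_S}$ of an equivalent structure.

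**Corollary 1.** For any fixed BDe prior, the following are equivalent.

(a) The query has a beta distribution for every sample.

(b) The relevant variables form a chain.

(c) In some DAG equivalent to $\mathcal A$, no member of $E$ descends from $H$, and $H$ can be ordered so that $\mathrm{pa}(H_j)=S\cup\{H_1,\dots,H_{j-1}\}$ for some $S\subseteq E$.

**Proof.** Theorem 1 shows that (a) and (b) are equivalent. In the DAG of (c), the relevant variables are those of $H$, and they form a chain. Theorem 1(i) and Hooper's theorem then give (a).

Assume (b) and put $S=\mathrm{fa}(C_m)\cap E$. To *stack* an ordered set on $T$ is to give each member as parents $T$ and the earlier members. Give each $C_i\in E$ the parents $\mathrm{pa}(C_i)\cap E$. Stack $\mathrm{fa}(C_m)\setminus E$ on $S$, with $H$ first. For $i=m,\dots,2$, stack $\mathrm{fa}(C_{i-1})\setminus\mathrm{pa}(C_i)$ on $\mathrm{pa}(C_i)$. These stacks partition $W$. Leave all other parent sets unchanged.

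The new graph is acyclic: order first the variables of the ancestral graph outside $W$, then the stacks, then the rest. The relevant variables now contribute
$$(\delta_S-\delta_{\mathrm{pa}(C_1)})+(\delta_{\mathrm{fa}(C_m)}-\delta_S)+\sum_{i\ge2}(\delta_{\mathrm{fa}(C_{i-1})}-\delta_{\mathrm{pa}(C_i)})$$
to (3), where the sets refer to $\mathcal A$. This equals their former contribution, so the new DAG is equivalent to $\mathcal A$. It has the form required in (c). ∎

**Example 1.** For the first query in (1), the chain is $A,B,C$. The query is beta distributed for every sample exactly when $\alpha_a=\sum_b\alpha_{b|a}$ for all $a$ and $\sum_a\alpha_{b|a}=\sum_c\alpha_{c|b}$ for all $b$. For $q_{ab}$ in the same network, only the first equation is required, and only at the queried value $a$. Balance can thus be much weaker than BDe. For the second query in (1), the relevant variables are $B$ and $C$. The evidence variable $A$ lies in $\mathrm{fa}(B)$ but not in $\mathrm{pa}(C)$, so there is no chain.

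Geiger and Heckerman (1997) and Massam and Wesołowski (2016) prove converses of a different kind. They derive the Dirichlet or hyper Dirichlet form of a prior from parameter independence under several structures. Theorem 1 takes independent Dirichlet rows under one structure as given, and draws conclusions about the graph and the weights from the distribution of a single scalar query.

## 4 Query distributions under non-equivalent DAG structures

A query that is not beta distributed may still have the same distribution under different structures. To describe when, *prune* $\mathcal A$ as follows. As long as some auxiliary variable belongs to no set on which the imset of the current DAG is negative, delete that variable and its arcs. In the pruned DAG, restrict the sum (3) to the relevant variables and discard its values on subsets of $E$. We call the resulting function the *core*. It is computable in polynomial time, since (3) has at most $2|\mathcal V|$ terms.

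The pruning step is an imset form of the vertex removal of Kim and Kim (2006) and Xie and Geng (2009), who studied when maximum likelihood estimates collapse onto an induced subgraph. Discarding factors that involve only evidence is familiar from the classification equivalence of Acid, de Campos and Castellano (2005). Those results concern point estimates. The next one concerns posterior distributions.

**Theorem 2.** Let $\mathcal A$ and $\mathcal B$ be any two DAGs on $\mathcal V$, and assume complete data.

(i) If their cores are equal, then $q_{h|e}$ has the same distribution under both for every common BDe weight vector.

(ii) If their cores differ then, for any Dirichlet priors on the two structures, the probability under random sampling that the two posterior means of $q_{h|e}$ coincide tends to zero.

The proof allows any order of pruning. Taking $\mathcal B=\mathcal A$ in (ii) shows that the order does not affect the core.

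**Proof.** (i) Let $u$ be the sum (3) restricted to a set $R$ of variables. For BDe weights and real $t_x$, the Dirichlet integral gives

$$\mathcal E\prod_x\prod_{C\in R}\theta_{x_C|x_{\mathrm{pa}(C)}}^{\,\mathrm i t_x}=\prod_T\prod_{x_T}\left\{\frac{\Gamma(\alpha(x_T)+\mathrm i\,t(x_T))}{\Gamma(\alpha(x_T))}\right\}^{u(T)}. \tag{10}$$

This is the BDe marginal likelihood of Heckerman et al. (1995) with imaginary counts. With $R=\mathcal V$, it shows that the imset determines the distribution of the joint probability table. The imset also determines the plug-in table $\prod_T\alpha(x_T)^{u(T)}$.

By (3), $\sum_{T\ni Z}u_{\mathcal A}(T)=1$ for every variable $Z$. If $Z$ can be pruned, it therefore lies in just one set $U$ of the support, and $u_{\mathcal A}(U)=1$. Deleting $Z$ replaces each $\delta_T$ in (3) by $\delta_{T\setminus\{Z\}}$. Reattaching $Z$ as a childless variable with parents $U\setminus\{Z\}$ then restores the imset. A childless auxiliary variable sums out, so pruning changes neither the distribution of $q$ nor $\hat q$.

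In the pruned DAG, the core determines $W$ as the union of its supporting sets, less $E$. Apply (10) with $R$ the relevant variables, and with $t$ summing to zero and supported on configurations that agree with $e$. Factors with $T\subseteq E$ equal 1. The core thus determines the joint distribution of the ratios of the products in (2), and hence that of $q$.

(ii) By Lemma 4 applied to $M^{\mathcal A}-M^{\mathcal B}$, it suffices to show that $\hat q^{\mathcal A}\equiv\hat q^{\mathcal B}$ forces equal cores. Take both DAGs pruned and all variables binary. By relabeling, the identity holds for every $h$, so $G=\hat F^{\mathcal A}_h/\hat F^{\mathcal B}_h$ is free of $h$.

*Step 1: $G$ is a constant times a product of integer powers of marginals.* For either DAG, regard the $F_h$ as complex polynomials with one free parameter per row. They have degree at most one in each table. A common factor involving some table would therefore cancel that table from (2), contrary to Lemma 2. So their common zeros have codimension at least two.

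The map $\alpha\mapsto\hat\Theta$ is a submersion at every complex $\alpha$ with nonzero marginals. Indeed, moving weight between two configurations that differ only at $C$ changes one row of $C$ at a nonzero rate, and changes no other row of $C$ and no earlier table. This gives a nonsingular triangular minor of the Jacobian. On this domain the common zeros of the $\hat F_h$ thus also have codimension at least two.

Consequently, along any irreducible hypersurface other than the zero set of a marginal, the least order of vanishing among the $\hat F_h$ is zero for both DAGs. Hence $G$ has no zero or pole along such a hypersurface, which proves the claim.

*Step 2: $G$ is a product of powers of the $\alpha(e_T)$, $T\subseteq E$.* Let $x$ agree with $e$, and let $\alpha$ be the unit mass at $x$ plus $\epsilon\beta$, where $\beta\in\Omega$. As $\epsilon\to0$, the product in $\hat F_{x_H}$ indexed by $x$ tends to 1. Every other product tends to 0, through the factor of the first variable at which it departs from $x$. Hence $G\to1$.

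The marginals that agree with $x$ tend to 1, and the others equal $\epsilon$ times the marginals of $\beta$. The part of $G$ formed by its constant and these other marginals must then equal 1 for all $\beta$. Distinct marginals are nonproportional linear forms, so this part is trivial. Thus $G$ involves only marginals that agree with every such $x$, as claimed.

*Step 3: comparison of leading terms.* Let $h$ and $e$ consist of zeros, and use the coordinates $z_T=\alpha(0_T)$, $T\subseteq\mathcal V$. If $x^J$ equals 1 exactly on $J$, then
$$\alpha(x^J_T)=\sum_{T\setminus J\subseteq U\subseteq T}(-1)^{|U\cap J|}z_U .$$
For a core $u$ with associated set $W$, put
$$\Phi_u=\sum_{J\subseteq W\setminus H}\ \prod_T\alpha(x^J_T)^{u(T)}.$$
By Step 2, the two cores $u$ and $u'$ satisfy $\Phi_u=G'\Phi_{u'}$, where $G'$ is a product of powers of the $z_T$, $T\subseteq E$.

Let $\phi$ be a positive integer-valued function on sets that increases strictly under inclusion, and put $\|u\|_\phi=\sum_{u(T)<0}|u(T)|\phi(T)$. Replace $z_T$ by $\epsilon^{w(T)}z_T$, where $w(T)=\phi(T)$ if $u(T)<0$ and $w(T)=0$ otherwise. This leaves $G'$ unchanged.

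The order of $\alpha(x^J_T)$ in $\epsilon$ is the minimum of $w(U)$ over $T\setminus J\subseteq U\subseteq T$. It lies between 0 and $w(T)$, and it is less than $w(T)$ when $u(T)<0$ and $T$ meets $J$. Because the DAG is pruned, every nonempty $J\subseteq W\setminus H$ meets such a $T$. So $J=\emptyset$ alone supplies the leading term of $\Phi_u$, namely
$$\epsilon^{-\|u\|_\phi}\prod_Tz_T^{u(T)}. \tag{11}$$
Every term of $\Phi_{u'}$ has order at least $-\|u'\|_\phi$. Therefore $\|u\|_\phi\le\|u'\|_\phi$, and equality holds by symmetry.

Comparing $\phi(T)=2|T|+1$ with $\phi+\delta_U$, for each $U$, shows that $u$ and $u'$ have the same negative part. The same substitution then gives (11) for both cores. Equating leading terms yields $u(T)=u'(T)$ whenever $T\not\subseteq E$, so $u=u'$. ∎

**Example 2.** Equivalent DAGs have equal imsets and hence equal cores, so Theorem 2(i) contains Hooper's theorem. The structures $\{B\to A,\ C\to A,\ A\to D\}$ and $\{D\to A,\ A\to B,\ A\to C,\ B\to C\}$ are not equivalent, and no variable has the same parents in both. Nevertheless $q_{a|bcd}$ has the same distribution under the two, with core $\delta_{ABC}+\delta_{AD}-\delta_A$.

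## 5 Discussion of finite mixtures and exceptional weights

Kleiter (1996) suggested finite mixtures of beta distributions for queries that are not beta distributed. Hooper (2008) examined this suggestion for networks with two and three variables. The following result applies to every network. Its proof is in the Appendix.

**Theorem 3.** If the relevant variables do not form a chain, then for Lebesgue-almost every BDe weight vector the distribution of $q_{h|e}$ is not a finite mixture of beta distributions.

A sample translates the BDe weights by one of countably many vectors. So, for almost every BDe prior, each query is either beta distributed for all samples or a finite beta mixture for none.

**Example 3.** For $q_{a|bc}$ in $\{B\leftarrow A\to C\}$, all three variables are relevant and there is no chain. Hooper (2008) noted that certain non-BDe weights make this query beta distributed, and remarked that a posterior is unlikely to have such weights. Theorem 1(ii) makes the remark precise, and it covers every way in which a beta distribution could arise.

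The next two examples show that the exceptional sets in Theorems 1(ii) and 3 cannot be removed.

**Example 4.** Consider the second query in (1), with binary variables, evidence $a_1$, and BDe weights $\alpha_{a_1bc}=1$ and $\alpha_{a_2bc}=3/2$. It is a $\mathrm{Dir}(2,2)$ average of two independent $\mathrm{Beta}(5/2,5/2)$ variables. Roozegar (2015, Theorem 3.1) showed that, for positive integers $k_j$, an average of independent $\mathrm{Beta}(k_j+\frac12,k_j+\frac12)$ variables with independent $\mathrm{Dir}(k_1,k_2,\dots)$ weights is $\mathrm{Beta}(k_\cdot+\frac12,k_\cdot+\frac12)$. The query is therefore $\mathrm{Beta}(9/2,9/2)$, although there is no chain.

**Example 5.** In $\{A\to C\leftarrow B\}$, the query $q_{a|bc}$ has no chain. It is proportional to $\gamma_a\theta_{c|ab}$, with independent $\gamma_a\sim\mathrm{Gam}(\alpha(a))$. By Theorem 3 of Hooper (2008), this product is a finite mixture of unit-scale gamma distributions when $\alpha(a)-\alpha(ab)$ is a nonnegative integer. A BDe prior with integer weights thus gives a finite beta mixture for every sample. In particular, Theorem 1(ii) does not extend to mixtures.

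We have not described the exceptional weights explicitly. Example 4 shows that such a description must involve identities other than those of Lemma 1.

## 6 Appendix: Proofs of Lemmas 3 and 4 and of Theorem 3

**Proof of Lemma 3.** We study $\mathcal E q^s$ by sector decomposition, a standard device for integrals of this type (Kaneko and Ueda, 2010; see also Berkesch, Forsgård and Passare, 2014).

In each row write $\theta_{c|f}=\gamma_{cf}/\gamma_{\cdot f}$, with one $\gamma_{cf}$ fixed at 1. Let $d$ be the total number of free $\gamma$'s. With respect to Lebesgue measure on $\log\gamma\in\mathbb R^d$, the density is proportional to $\prod\theta_{c|f}^{\alpha_{c|f}}$. Each $\theta_{c|f}$, and each of $q$ and $1-q$, is a ratio of polynomials in $\gamma$ with positive coefficients.

Cut $\mathbb R^d$ along the coordinate hyperplanes and along the hyperplanes where two monomials of one of these polynomials are equal. Subdivide the pieces into finitely many simplicial cones with integer generators. On a cone with generators $\omega_1,\dots,\omega_d$, substitute $\log\gamma=-\sum_j\omega_j\log t_j$, with $t\in(0,1]^d$.

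Each polynomial has a monomial that dominates throughout the cone. It therefore becomes a product of integer powers of the $t_j$ times a polynomial that is positive on $[0,1]^d$. Since $\theta_{c|f}$ and $q$ are bounded, their powers of $t_j$ are nonnegative. The cone's contribution to $\mathcal Eq^s$ is thus

$$\int_{[0,1]^d}\prod_jt_j^{\,\ell_j+k_js-1}\,\psi(t,s)\,dt. \tag{12}$$

Here the $k_j$ are nonnegative integers, and the $\ell_j$ are linear forms in the weights with nonnegative integer coefficients. The function $\psi$ is smooth on the closed cube, entire in $s$, and positive for real $s$. No $\ell_j$ is zero, because (12) is finite at $s=0$. Let $\mathcal L$ consist of the forms $\ell_j/k_j$ with $k_j>0$, from all cones and for both $q$ and $1-q$.

For real $s$, $\mathcal Eq^s$ is finite exactly when every $\ell_j+k_js$ is positive. For $\mathrm{Beta}(\mu,\nu)$ it is finite exactly when $s>-\mu$. This proves (i) for $\mu$.

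Repeated integration by parts continues (12) meromorphically in $s$, with poles only where some $\ell_j+k_js$ with $k_j>0$ is a nonpositive integer. A mixture with positive mixing weights $w_k$ has
$$\mathcal Eq^s=\sum_k\frac{w_k}{B(\mu_k,\nu_k)}\,\frac{\Gamma(\mu_k+s)\,\Gamma(\nu_k)}{\Gamma(\mu_k+\nu_k+s)}.$$
Let $\mu$ be the least of the $\mu_k$ in one residue class modulo 1. At $s=-\mu$, the terms with $\mu_k=\mu$ have simple poles with positive residues, and the other terms have no pole. So $-\mu$ is a pole of the sum, which proves (ii) for the $\mu_k$. The same arguments applied to $1-q$ treat $\nu$ and the $\nu_k$. ∎

**Proof of Lemma 4.** (i) The function $q$ is bounded, and smooth near $\hat\Theta(y)$. Its Taylor polynomial of degree $2K-1$ at that point therefore has error $O(|\Theta-\hat\Theta(y)|^{2K})$ over the whole parameter space, locally uniformly in $y$. Each parameter is beta distributed with shapes of order $1/\epsilon$, and its mean is within $O(\epsilon)$ of its plug-in value. The expected error is thus $O(\epsilon^K)$.

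Mixed Dirichlet moments are ratios of rising factorials. Hence the expected Taylor polynomial is rational in $(\epsilon,y)$, analytic at $\epsilon=0$, and equal to $\hat q(y)$ there. Expanding it in $\epsilon$ proves regularity, the coefficients being independent of $K$ by uniqueness of asymptotic expansions.

The covariance matrix of $\Theta$ is $\epsilon\Sigma(y)+O(\epsilon^2)$, with $\Sigma$ free of the prior. A second-order expansion about $\bar\Theta$ gives the last assertion, with $\eta=\frac12\operatorname{tr}\{\Sigma\,\nabla^2q(\hat\Theta)\}$.

(ii) Let $d_k$ be the order of vanishing of $D_k$ at $\pi$ within the simplex. By analyticity it is finite unless $D_k\equiv0$. Put $j=\min_k(2k+d_k)$, and let $Q$ be the sum of the leading Taylor forms of those $D_k$ that attain the minimum. These forms have different degrees, so $Q\not\equiv0$.

The vector $\sqrt n(y_n-\pi)$ converges in distribution to a normal vector $\xi$ that is nondegenerate on the hyperplane $\sum_x\xi_x=0$. Taking $K>j/2$ in the expansion shows that $n^{j/2}D(1/n,y_n)$ converges in distribution to $Q(\xi)$. Since $P\{Q(\xi)=0\}=0$, the portmanteau theorem gives the result. ∎

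**Proof of Theorem 3.** Suppose $q$ is a finite beta mixture on a subset of $\Omega$ that is not null. By Lemma 3(ii) and countability, there is a non-null subset on which the components are $\mathrm{Beta}(\mu_k(\alpha),\nu_k(\alpha))$ for one fixed finite list of affine functions with linear parts in $\mathcal L$.

The $j$th moment $b_{kj}(\alpha)$ of component $k$ is rational in $\alpha$. The moment $m_j(\alpha)=\mathcal Eq^j$ is real analytic on $\Omega$, being the integral of a bounded function against Dirichlet densities. Among the sequences $\langle b_{kj},j\ge0\rangle$, retain a maximal subfamily that is linearly independent over the field of rational functions of $\alpha$.

After removing an algebraic hypersurface from our non-null set, $\langle m_j\rangle$ is at each remaining point a linear combination of the retained sequences. Cramer's rule, applied to a minor that is not identically zero, gives

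$$m_j(\alpha)=\sum_kw_k(\alpha)\,b_{kj}(\alpha)\quad\text{for all }j\ge0 \tag{13}$$

on a non-null set. Each $w_k$ is a fixed finite combination of moments $m_i$ with rational functions as coefficients, and it may be negative. An analytic function on $\Omega$ that vanishes on a non-null set vanishes identically. So (13) holds wherever the denominators are nonzero.

Fix $\alpha$ at which the finitely many denominators in the $w_k$ are nonzero, and apply (13) at $t\alpha$ as $t\to\infty$. The moments $m_i$ are bounded, so $w_k(t\alpha)=O(t^{N_0})$ for some $N_0$. The shapes $\mu_k(t\alpha)$ and $\nu_k(t\alpha)$ grow linearly in $t$. The mean of component $k$ is $p_k+O(1/t)$, where $p_k=\ell_1(\alpha)/(\ell_1+\ell_2)(\alpha)$ for some $\ell_1,\ell_2\in\mathcal L$.

Take a positive integer $N>N_0$ and put $\psi(p)=\prod_k(p-p_k)^{2N}$. The expectation of $\psi$ under each component is $O(t^{-N})$, so (13) gives $\mathcal E\psi(q)\to0$. But $q\to\hat q(\alpha)$ in probability. Hence $\psi(\hat q(\alpha))=0$, and $\hat q(\alpha)$ equals one of the $p_k$.

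For almost every $\alpha$, then, $\hat q$ coincides with one of finitely many functions $\ell_1/(\ell_1+\ell_2)$. Being rational, it coincides with one of them identically. By Lemma 5 the relevant variables form a chain, contrary to assumption. ∎
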